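# High-Rank Matrix Completion from Logarithmically Many Entries per Column

Claude

*Autonomous unpublished manuscript*

## Abstract

High-rank matrix completion is the problem of recovering a $D\times n$ matrix whose columns lie on an unknown nonlinear set, such as a union of subspaces or a manifold. With random linear measurements in place of entries, it is a model of multi-task learning. Existing guarantees with polylogarithmically many measurements per column need superpolynomially many columns or superpolynomial time.

We remove both costs. If the columns are incoherent and can be covered by $K$ small balls, then $O(\log KD)$ measurements per column and $\tilde O(D)\,\mathrm{poly}(K)$ columns suffice to recover most columns to any fixed accuracy in polynomial time. For unions of subspaces, we obtain exact recovery from a number of columns nearly linear in $D$, in place of the earlier $D^{\Omega(\log D)}$. For smooth manifolds, we determine the minimax rate up to logarithms and attain it in polynomial time.

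## 1 Introduction

Matrix completion asks for a $D\times n$ matrix given a few entries of each column. Multi-task linear regression asks for $n$ regression vectors given a few examples of each. Both are usually studied under a low-rank assumption, and each column then needs at least as many measurements as the rank.

Columns can be simple without spanning a small subspace. They may form clusters, lie in a union of subspaces, or lie on a manifold, while the matrix has full rank. When the set containing them is known, a column can be located from a number of measurements logarithmic in the covering number $K$ of that set [2]. When the set is unknown, it must be learned from the incomplete columns. Yet two columns with $O(\log D)$ observed entries usually have no observed row in common.

We study whether three properties can hold together: polylogarithmically many measurements per column, polynomially many columns, and polynomial time. Here "polynomial" refers to $D$ and $K$.

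### 1.1 Related Works

Eriksson, Balzano and Nowak [5] introduced high-rank completion for a union of $k$ subspaces of dimension $d$. Their algorithm is exact with $O(d\log^2D)$ entries per column. It compares columns on commonly observed rows, and at this sampling rate its guarantee needs $D^{\Omega(\log D)}$ columns. Polynomially many columns suffice for identifiability [12], but that argument gives no efficient algorithm. Lifting methods [11, 6] complete a matrix of degree-$p$ monomials of the columns. Parameter counts suggest about $k^{1/p}d$ entries per column, without a polynomial-time recovery guarantee at that level.

The same obstacle appears in multi-task learning with $k$ distinct regression vectors. The polynomial-time algorithm of Kong et al. [9] needs tasks with about $\sqrt k$ examples. The sum-of-squares method of [8] reaches polylogarithmic task sizes at quasi-polynomial cost.

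For $\beta$-smooth models with $d$ latent variables and $m$ noisy entries per column, Xiang et al. [15] bound the squared error of nuclear-norm regularization by $(\max(n,D)/nm)^{2\beta/(2\beta+d)}$, up to logarithms. This is optimal when $n\asymp D$, but it stops improving once $n>D$. They suggest estimating the hidden embedding as a direction for further work.

Our main tool builds on the recursive tensor projections of Liu and Li [10], developed further by Diakonikolas and Kane [4]. Liu and Li cluster finitely many translates of one Poincaré distribution by testing projected tensor powers of differences of samples. Products of independent estimates from a single task are used in [9]. Local low-dimensional subspaces are used for fully observed factor models in [7], and to remove the ambient dimension from score estimation in [1].

### 1.2 Our Contribution

We show that the three properties are compatible.

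1. **Arbitrary columns (Theorem 3.1).** At fixed accuracy, noise level and coherence, $O(\log KD)$ measurements per column suffice. No distribution or separation is assumed for the columns.
2. **Unions of subspaces (Theorem 5.1).** For random columns, we obtain exact recovery from $O(d\log^2(nD))$ entries per column and $\tilde O(D)\,k^{O(1)}(2d)^{O(d)}$ columns, at fixed coherence and separation.
3. **Manifolds (Theorem 6.1).** For bounded entries with unit noise, the minimax rate is $1/m+(D/nm)^{2\beta/(2\beta+d)}$ up to logarithms. For Gaussian measurements, we find the rate at every noise level in $[0,1]$.

Two steps take us beyond the setting of [10]. Our columns are only approximately clustered, so their tensor powers need not lie near any small subspace. We show that it is enough to preserve their correlations with a net. Also, the error of an estimate built from a few entries is spiky, and its law depends on the unknown column. We give a test that needs only a bound on its covariance.

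Section 2 describes the model and Section 3 gives the main result. Section 4 presents the test. Sections 5 and 6 treat subspaces and manifolds. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Measurement Model

The unknown columns $\theta_1,\dots,\theta_n\in\mathbb R^D$ satisfy $|\theta_i|\le1$, where $|\cdot|$ is the Euclidean norm. For each $i$ we observe $m$ copies of
$$(a,y),\qquad y=\langle a,\theta_i\rangle+\xi .$$
All measurements are independent.

**Assumption A.** We have $\mathbb E\,aa^\top=I$. The noise $\xi$ is independent of $a$, has mean zero and known variance $\sigma_0^2$, and satisfies $\mathbb E\,\xi^4\le\sigma^4$.

Define the norm
$$\|u\|_*=\sup_{|w|=1}\big(\mathbb E\langle a,u\rangle^2\langle a,w\rangle^2\big)^{1/2}.$$

**Assumption B.** For some $\mu\ge1$, all $u\in\mathbb R^D$ and all $i,j$,
$$\|u\|_*\le\sqrt{\mu D}\,\|u\|_\infty,\qquad \|\theta_i\|_*\le\sqrt\mu+\sigma,\qquad \|\theta_i-\theta_j\|_*\le\sqrt\mu\,|\theta_i-\theta_j|+\sigma .$$

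**Example 1 (entries).** Let $a=\sqrt D\,e_J$ with $J$ uniform. We observe random entries of the matrix with columns $\sqrt D\theta_i$, and $\|u\|_*=\sqrt D\|u\|_\infty$. For $\sigma=0$, Assumption B asks that columns and their differences be incoherent, as in [5]. If the entries are bounded by $1$, it always holds with $\mu=1$ and $\sigma\ge2$.

**Example 2 (tasks).** If $a\sim N(0,I)$, then $\|u\|_*=\sqrt3|u|$. Assumption B holds with $\mu=3$ for all columns.

### 2.2 Complexity of the Columns

Let $\mathcal T=\{\theta_1,\dots,\theta_n\}$. Write $\mathcal N(S,r)$ for the least number of closed balls of radius $r$ that cover $S$. Fix the absolute constants
$$\gamma=1/128,\qquad \alpha=\gamma^2/1000 .$$
For a target accuracy $\varepsilon$, let $K$ and $\lambda$ be any known bounds
$$K\ge\mathcal N(\mathcal T,2\alpha\varepsilon),\qquad \lambda\ge\sup_{x\in\mathbb R^D,\ \varepsilon\le r\le1}\mathcal N\big(\mathcal T\cap B(x,r),\,2\alpha r\big).$$
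One can always take $\lambda=K$. On a smooth compact manifold, $\lambda$ stays bounded as $\varepsilon\to0$.

### 2.3 Notation

Let $\varepsilon,\eta,\delta\in(0,1/2]$, and put $\ell=\lceil\log_2(1/\varepsilon)\rceil$ and $L=\log(nD/\delta)$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-10L}$.

Constants $C,c$ and those hidden in $\lesssim$ are absolute, except in Section 6 and Appendix E. Running time counts real arithmetic operations and treats eigendecomposition as polynomial.

A *batch* consists of $b$ previously unused measurements of one column. Its *view* about a center $x$ is
$$z=x+\frac1b\sum_{(a,y)\text{ in the batch}}a\,\big(y-\langle a,x\rangle\big).$$

## 3 Completion in High Dimension

**Theorem 3.1.** *Suppose that Assumptions A and B hold and that*
$$m\ge CL\ell\Big(\mu+\frac{\sigma^4}{\varepsilon^4}\Big),\qquad n\ge K\Big(\frac{\lambda\ell}{\eta}\Big)^{C}L^2\Big(1+\Big(\mu+\frac{\sigma^2}{\varepsilon^2}\Big)\frac Dm\Big).$$
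*There is an algorithm running in time $\mathrm{poly}(n,m,D)$ with the following guarantee. With probability at least $1-\delta$, it returns at most $K$ centers and assigns all but $\eta n$ columns to them. Every assigned column is within $\varepsilon$ of its center.*

Taking $\lambda=K$ gives the following.

**Corollary 3.2.** *Fix $\mu,\sigma,\varepsilon,\eta,\delta$, and let $K,D\ge2$. The guarantee holds with $n=K^{O(1)}D\log^2D$ columns and $m=O(\log KD)$ measurements per column.*

In particular, $k$ unknown regression vectors can be learned in polynomial time from tasks of size $O(\log kD)$, in the sense of Theorem 3.1.

**Remark.** The factor $\log K$ is necessary. For $K\le e^{cD}$, choose $K$ vectors in $\{\pm D^{-1/2}\}^D$ at mutual distance at least $1$, so that $\mu\le4$. Draw each column uniformly from this set. Even if the set is known, a noiseless entry carries at most one bit. By Fano's inequality, locating half of the columns within $1/3$ requires $m\ge\frac12\log_2K-1$. Thus $m$ in Corollary 3.2 is optimal up to a constant when $K\ge D^{\Omega(1)}$.

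### 3.1 Construction of the estimator

The algorithm has $\ell$ rounds, at radii $r=1,\frac12,\frac14,\dots$. At the start of a round, the surviving columns are partitioned into at most $K$ cells. Each cell has a center $x$, and its columns satisfy
$$|\theta_i-x|\le r,\qquad \|\theta_i-x\|_*\le8\sqrt\mu\,r+2\sigma. \tag{1}$$
Initially there is one cell, with center $0$.

Each round is given $CL$ batches per column, of size $b\asymp m/(L\ell)$. Set
$$\nu^2=\frac{16(\mu+\sigma^2/\varepsilon^2)}b,\qquad \eta'=\frac\eta{2\ell},\qquad t=\Big\lceil\log_2\frac{2048\lambda^2}{\eta'^2}\Big\rceil,\qquad N_0=C^t(1+\nu^2D)L .$$
Cells with fewer than $N_0$ columns are dropped. In a cell with $N\ge N_0$ columns, all views are taken about its center, and we proceed as follows.

1. **Train.** Train the test of Proposition 4.1 on $v=(\theta_i-\theta_j)/4r$, where $i,j$ are independent and uniform in the cell. A view of $v$ is $(z_i-z_j)/4r$, formed from two new batches.
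2. **Compare.** Give every column $t$ left views and $t$ right views. Test each ordered pair $(i,j)$ with the left views of $i$ and the right views of $j$. Let $A_i$ be the set of $j$ declared near to $i$. Drop $i$ if $|A_i|<\eta'N/(4\lambda)$.
3. **Average.** Take one new view of every column of the cell and average these views over $A_i$. Repeat $CL$ times, and let $x_i$ be the coordinatewise median.
4. **Verify.** Estimate $|\theta_i-x_i|^2$ from new residuals, as in Lemma A.1(b). Drop $i$ if the estimate exceeds $r^2/128$.

Finally, pool the surviving $x_i$ from all cells and choose a maximal subset with mutual distances greater than $3r/8$. These are the new centers. Assign each surviving column $i$ to a new center within $3r/8$ of $x_i$.

### 3.2 Proof sketch

A typical column is very close to about a $1/\lambda$ fraction of its cell. The test errs on a much smaller fraction of pairs, so the mean over $A_i$ is close to $\theta_i$. Step 4 removes the columns for which this fails, which restores (1) at radius $r/2$. Recentering shrinks the variance of the views together with $r$, so in the noiseless case every round has the same cost. The proof is in Appendix C.

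## 4 Comparing Columns without Common Observations

Consider an oracle that draws a hidden random vector $v\in\mathbb R^D$ with $|v|\le1/2$ and returns views of it. Given the draw, the views are independent, with mean $v$ and covariance at most $\nu^2I$. Assume $0<\nu\le\alpha$. The error of a view may have norm of order $\nu\sqrt D$, far larger than $|v|$.

**Proposition 4.1.** *Let $t\ge1$, and suppose that $v$ takes values in a union of $2^t$ balls of radius $\gamma/4$. From $C^t(1+\nu^2D)L$ draws, with at most $2t$ views each, one can train a test that reads $t$ views of a new draw. W.h.p. over the training,*
$$\mathbb P(\text{near and }|v|\ge\gamma)+\mathbb P(\text{far and }|v|\le\alpha)\le3\cdot2^{-t}.$$
*Training and testing take time polynomial in $2^t$, $D$ and $L$.*

The test uses a projection of the tensor space. The first lemma holds for every distribution of $v$.

**Lemma 4.2.** *Let $\tau=(\gamma/32)^{2t}$. With the resources above, one can compute an implicit orthogonal projection $\Pi$ on $(\mathbb R^D)^{\otimes t}$ such that, w.h.p., $\operatorname{rank}\Pi\le1/\tau$ and*
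$$\mathbb E\big\langle(I-\Pi)v^{\otimes t},w^{\otimes t}\big\rangle^2\le3t^2\tau\qquad\text{for every unit }w\in\mathbb R^D.$$

Given views $z_1,\dots,z_t$, define
$$T=\operatorname{tr}\Big[\Pi\bigotimes_{j=1}^t\big(z_jz_j^\top+\nu^2I\big)\Big].$$
The test answers *near* if $T\le(\gamma/8)^{2t}$, and *far* otherwise. The terms $\nu^2I$ prevent the noise from cancelling the signal, so no anti-concentration assumption is needed.

**Lemma 4.3.** *Fix $\Pi$ and the draw, and put $T_0=|\Pi v^{\otimes t}|^2$. Then $\mathbb E\,T\le\operatorname{rank}(\Pi)\,(|v|^2+2\nu^2)^t$. If $T_0>0$, then $\mathbb E[T_0/T]\le2^t$.*

All three statements are proved in Appendix B.

## 5 Exact Recovery for Unions of Subspaces

In this section and the next, $\delta=(nD)^{-2}$, so that $L=3\log(nD)$.

**Assumption C.** The subspaces $S_1,\dots,S_k$ have dimension $d\ge1$, and the following hold.

1. For all $p,q,j$, the projection of $e_j$ on $S_p+S_q$ has squared norm at most $\mu_0d/D$.
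2. Each $S_p$ contains a unit vector at distance at least $\Delta\in(0,1]$ from all the other subspaces.
3. The columns are independent, each is uniform in the unit ball of one subspace, and each subspace has at least $n/(2k)$ columns.

The subspaces may intersect, and $k$ may exceed $D$.

**Theorem 5.1.** *Suppose that entries are observed without noise, that Assumption C holds, and that*
$$C(\mu_0+\Delta^{-2})\,dL^2\le m\le D,\qquad n\ge DL^2\big(k\,(2d/\Delta)^d\big)^C .$$
*Then all columns can be recovered exactly with probability at least $0.99$, using polynomial time and at most $n$ nuclear-norm minimizations.*

The proof, in Appendix D, follows the plan of [5]: find a neighborhood inside each subspace, complete it, and extend to the remaining columns. Theorem 3.1 replaces the superpolynomial first step. The bound on the number of columns in [5] is also exponential in $d$, and it allows more general distributions within each subspace.

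## 6 Minimax Rates on Manifolds

Fix $d\ge1$, $\beta\ge2$, and a constant $A$ that is large in terms of $d$ and $\beta$. Constants may now depend on these three parameters.

A *patch* is the image of a map $f:[0,1]^d\to\mathbb R^D$ with
$$\|f\|_{C^\beta}\le A,\qquad |f(u)-f(u')|\ge|u-u'|/A .$$
The Hölder norm uses operator norms of the derivatives of order less than $\beta$. We allow any columns in the unit ball that lie on a union of at most $A$ patches. This covers compact smooth submanifolds with bounded charts, and permits boundaries and crossings.

We consider two models.

- **(E)** Example 1, with entries bounded by $1$ and $\xi\sim N(0,1)$.
- **(G)** Example 2, with $\xi\sim N(0,\sigma_0^2)$ and $0\le\sigma_0\le1$.

Define
$$\mathcal R=\frac{\sigma_0^2}m+\Big(\frac{\sigma_0^2D}{nm}\Big)^{\frac{2\beta}{2\beta+d}}+\Big(\frac D{nm}\Big)^{\min(1,\,2\beta/d)} .$$

**Theorem 6.1.** *Suppose that $CL^6\le m\le D/4$ and $nm\ge D$. In either model,*
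$$c\,\mathcal R\ \le\ \inf_{\hat\theta}\ \sup_{\theta}\ \mathbb E\,\frac1n\sum_{i=1}^n|\hat\theta_i-\theta_i|^2\ \le\ L^C\,\mathcal R .$$
*The upper bound is attained in polynomial time.*

In model (E) the third term is dominated by the second. For sufficiently large $n$, polynomial in $D$, the error is $\tilde O(1/m)$, while the bound of [15] remains of order $m^{-2\beta/(2\beta+d)}$. Their bound does not need the lower Lipschitz condition on $f$. The proof is in Appendix E.

## 7 Conclusion and Future Work

The number of measurements needed per column is governed by the logarithm of a covering number, even when the model is unknown and the learner must run in polynomial time.

Several questions remain. The exponent of $\lambda$ in Theorem 3.1 is large, and we have not optimized it. The known noise variance and the factor $\sigma^4/\varepsilon^4$ come only from Step 4. We do not know whether $\sigma^2/\varepsilon^2$ suffices for general sets. For unions of subspaces, it would be useful to make the number of columns polynomial in $d$ as well.

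## References

[1] I. Azangulov, J. Rousseau, G. Deligiannidis. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.

[2] R. Baraniuk, M. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.*, 2009.

[3] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory*, 2015.

[4] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*, 2025.

[5] B. Eriksson, L. Balzano, R. Nowak. High-rank matrix completion. *AISTATS*, 2012.

[6] J. Fan, Y. Zhang, M. Udell. Polynomial matrix completion for missing data imputation and transductive learning. arXiv:1912.06989.

[7] Y. Feng. Optimal estimation of large-dimensional nonlinear factor models. Preprint, 2023.

[8] W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*, 2020.

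[9] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[10] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[11] G. Ongie, R. Willett, R. Nowak, L. Balzano. Algebraic variety models for high-rank matrix completion. *ICML*, 2017.

[12] D. Pimentel-Alarcón, R. Nowak. The information-theoretic requirements of subspace clustering with missing data. *ICML*, 2016.

[13] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] Y. Xiang, T. Zhang, X. Wang, A. Shojaie, N. Simon. On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874.

## Appendix A. Auxiliary Results

We use two inequalities from [13] for independent symmetric $p\times p$ matrices $Y_i$ with $\|Y_i\|\le B$.

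- **Bernstein.** If $\mathbb EY_i=0$ and $\|\sum\mathbb EY_i^2\|\le V$, then
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).$$
- **Chernoff.** If $Y_i\succeq0$ and $\sum\mathbb EY_i\succeq MI$, then $\sum Y_i\succeq MI/2$ except with probability $pe^{-M/(8B)}$.

We also use the median trick. The median of $CL$ independent copies of a real random variable is w.h.p. within two standard deviations of its mean. This follows from the inequalities of Chebyshev and Hoeffding.

**Lemma A.1.** *Fix $x$ and let $u=\theta_i-x$.*

*(a) A view of column $i$ about $x$ has mean $\theta_i$ and covariance at most $(\|u\|_*^2+\sigma^2)I/b$.*

*(b) The median of $CL$ batch averages of $(y-\langle a,x\rangle)^2-\sigma_0^2$ is w.h.p. within $6\sqrt{(\|u\|_*^2|u|^2+\sigma^4)/b}$ of $|u|^2$.*

*Proof.* The residual is $g=\langle a,u\rangle+\xi$. It satisfies $\mathbb E[ag]=u$, and $\mathbb E\langle a,w\rangle^2g^2\le\|u\|_*^2+\sigma_0^2$ for unit $w$. Since $\sigma_0\le\sigma$, this gives (a).

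Also $\mathbb Eg^2=|u|^2+\sigma_0^2$ and $\mathbb Eg^4\le8(\|u\|_*^2|u|^2+\sigma^4)$. The median trick gives (b). ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.2

Let $\Pi_0$ be the identity on $\mathbb R$. Suppose that $\Pi_{j-1}$ has been constructed and has rank at most $1/\tau$. Condition on it, and put
$$x_j=(\Pi_{j-1}v^{\otimes(j-1)})\otimes v,\qquad M_j=\mathbb E\,x_jx_j^\top,\qquad D_\nu=1+\nu^2D .$$
Then $M_j\succeq0$ and $\operatorname{tr}M_j\le1$.

**Estimating $M_j$.** Take a new draw with $2j$ views. From the first $j$, form
$$p=\big(\Pi_{j-1}(z_1\otimes\dots\otimes z_{j-1})\big)\otimes z_j,$$
and form $p'$ in the same way from the others. Given the draw, $p$ and $p'$ are independent with mean $x_j$. Each view has conditional second moment at most $vv^\top+\nu^2I\preceq I$. Hence, conditionally,
$$\mathbb E\,pp^\top\preceq I,\qquad\mathbb E|p|^2\le D_\nu/\tau,$$
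and the same bounds hold for $p'$.

Let $B=8D_\nu/\tau^3$ and
$$Y=\tfrac12(pp'^\top+p'p^\top)\,\mathbf 1\{|p|^2\le B,\ |p'|^2\le B\}.$$
The indicator vanishes with probability at most $\tau^2/4$. For unit $u$, conditional independence gives $\mathbb E\langle u,p\rangle^2\langle u,p'\rangle^2\le1$. By Cauchy–Schwarz, $\|\mathbb EY-M_j\|\le\tau/2$. Moreover, $\|Y\|\le B$ and
$$\mathbb EY^2\preceq\tfrac12\,\mathbb E\big[|p'|^2pp^\top+|p|^2p'p'^\top\big]\preceq(D_\nu/\tau)I .$$

Let $\hat M_j$ be the average of $n_1$ independent copies of $Y$. These matrices act on the range of $\Pi_{j-1}\otimes I$, which has dimension at most $D/\tau$. Bernstein's inequality gives
$$\mathbb P\big(\|\hat M_j-M_j\|>\tau\big)\le\frac{2D}\tau\exp\Big(-\frac{n_1\tau^4}{30D_\nu}\Big).$$
With $n_1=C^tD_\nu L$, all $t$ estimates have error at most $\tau$ w.h.p.

**Choosing $\Pi_j$.** Let $\Pi_j$ project on the eigenvectors of $\hat M_j$ with eigenvalue above $2\tau$. By Weyl's inequality, its rank is at most the number of eigenvalues of $M_j$ above $\tau$, hence at most $1/\tau$. The algorithm aborts if the rank is ever larger. By construction,
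$$\|(I-\Pi_j)M_j(I-\Pi_j)\|\le3\tau,\qquad \Pi_jv^{\otimes j}=\Pi_jx_j .$$

Set $\Pi=\Pi_t$. The second relation gives the telescoping identity
$$(I-\Pi)v^{\otimes t}=\sum_{j=1}^t\big((I-\Pi_j)x_j\big)\otimes v^{\otimes(t-j)} .$$
By the first relation, the inner product of each summand with $w^{\otimes t}$ has second moment at most $3\tau$. Minkowski's inequality proves the stated bound.

**Computation.** Write $\Pi_j=U_jU_j^\top$ with $U_j=(U_{j-1}\otimes I)V_j$. We store only the matrices $V_j$, of size at most $(D/\tau)\times(1/\tau)$. Projected tensors are computed from
$$U_j^\top(z_1\otimes\dots\otimes z_j)=V_j^\top\big(U_{j-1}^\top(z_1\otimes\dots\otimes z_{j-1})\otimes z_j\big).$$
Likewise $T=\operatorname{tr}\Gamma_t$, where $\Gamma_0=1$ and $\Gamma_j=V_j^\top\big(\Gamma_{j-1}\otimes(z_jz_j^\top+\nu^2I)\big)V_j$. ∎

### B.2 Proof of Lemma 4.3

The factors in $T$ are independent, and each has expectation at most $(|v|^2+2\nu^2)I$. This gives the first claim.

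For the second, define
$$T_j=\operatorname{tr}\Big[\Pi\Big(\bigotimes_{i\le j}(z_iz_i^\top+\nu^2I)\otimes(vv^\top)^{\otimes(t-j)}\Big)\Big],$$
so that $T_t=T$. Condition on $z_1,\dots,z_{j-1}$. The trace is linear in its $j$-th factor, and nonnegative when that factor is positive semidefinite. Hence there is a matrix $G\succeq0$, independent of $z_j$, with
$$T_{j-1}=v^\top Gv,\qquad T_j=z_j^\top Gz_j+\nu^2\operatorname{tr}G .$$
If $T_{j-1}>0$, then $\operatorname{tr}G>0$ and $T_j>0$. The variable
$$W=\frac{(z_j-v)^\top G(z_j-v)}{\nu^2\operatorname{tr}G}$$
has conditional mean at most $1$. The triangle inequality and Cauchy–Schwarz give
$$\sqrt{T_{j-1}}\le\sqrt{z_j^\top Gz_j}+\sqrt W\sqrt{\nu^2\operatorname{tr}G}\le\sqrt{(1+W)\,T_j}.$$
Thus $T_{j-1}/T_j$ has conditional mean at most $2$. Multiply these ratios and apply the tower property. ∎

### B.3 Proof of Proposition 4.1

Let $\mathcal W$ be the set of unit vectors pointing to the nonzero centers of the $2^t$ balls. If $|v|\ge\gamma$, the center of its ball has norm at least $3\gamma/4$. So $\langle v,w\rangle\ge\gamma/2$ for some $w\in\mathcal W$.

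By Lemma 4.2 and Markov's inequality,
$$\mathbb P\Big(\max_{w\in\mathcal W}\big|\langle(I-\Pi)v^{\otimes t},w^{\otimes t}\rangle\big|>\tfrac12(\gamma/2)^t\Big)\le12t^2\tau\,(8/\gamma^2)^t=12t^2\,128^{-t}\le2^{-t}.$$
Outside this event, $|v|\ge\gamma$ implies $T_0\ge\frac14(\gamma/2)^{2t}\ge(\gamma/4)^{2t}$. The answer *near* then requires $T_0/T\ge4^t$. By Lemma 4.3, this has probability at most $2^{-t}$.

If $|v|\le\alpha$, then $\mathbb ET\le(3\alpha^2)^t/\tau$. The answer *far* therefore has probability at most $(3\cdot2^{16}\alpha^2/\gamma^4)^t\le2^{-t}$. ∎

## Appendix C. Proof of Theorem 3.1

Every round has $r>\varepsilon$. Condition on the earlier rounds, assume (1), and fix a cell with $N\ge N_0$ columns.

The bound on $m$ makes $b$ a large multiple of $\mu+\sigma^4/\varepsilon^4$, so $\nu\le\alpha$. By Lemma A.1(a), a view of a column has covariance at most $8\nu^2r^2I$. Hence a view of $v=(\theta_i-\theta_j)/4r$ has covariance at most $\nu^2I$. Also $|v|\le1/2$.

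Partition the cell into at most $\lambda$ groups, each inside a ball of radius $2\alpha r$. The possible values of $v$ lie in $\lambda^2\le2^t$ balls of radius $\alpha\le\gamma/4$, so Proposition 4.1 applies. Pairs within one group have $|v|\le\alpha$.

**Step 1.** Analyze the training as if batches were unlimited. Since $N\ge N_0$, it samples at most $2^{-t}N$ column indices. A given column is sampled at least $q$ times with probability at most $2^{-tq}$, and each occurrence uses at most $2t$ batches. Taking $q=\lceil CL/t\rceil$ shows that w.h.p. it uses $O(L+t)$ batches. As $2^t\le N\le n$, this is $O(L)$ and fits the budget. Steps 2–4 also use $O(L)$ batches per column.

**Step 2.** Call a pair *wrong* if it is declared near while $|\theta_i-\theta_j|\ge r/32$, or declared far while both columns are in one group. The expected fraction of wrong pairs is at most $3\cdot2^{-t}$.

Index the cell by $\mathbb Z_N$. For each shift $q$, the $N$ tests $(i,i+q)$ use disjoint views and are independent. By Hoeffding's inequality and a union bound over shifts, w.h.p. the fraction of wrong pairs is at most $4\cdot2^{-t}$.

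Put $g=\eta'N/(2\lambda)$. Call $i$ *good* if its group has at least $g$ members and at most $g/128$ pairs $(i,j)$ are wrong. The number of other columns is at most
$$\lambda g+\frac{4\cdot2^{-t}N^2}{g/128}\le\eta'N .$$
For good $i$ we have $|A_i|\ge127g/128$, so $i$ is not dropped. At most a $1/127$ fraction of $A_i$ is at distance $r/32$ or more from $\theta_i$. The mean $\bar\theta_i$ of the columns in $A_i$ therefore satisfies
$$|\bar\theta_i-\theta_i|\le r/32+2r/127\le r/20 .$$

**Step 3.** Every column not yet dropped has $|A_i|\ge\eta'N/(4\lambda)\ge C\nu^2D$. Each coordinate of an averaged view has variance at most $8\nu^2r^2/|A_i|$. By the median trick, w.h.p.
$$\sqrt D\,\|x_i-\bar\theta_i\|_\infty\le r/100 .$$
The cell has diameter at most $2r$. So Assumption B and convexity give, for all these columns,
$$|\theta_i-x_i|\le3r,\qquad\|\theta_i-x_i\|_*\le3\sqrt\mu\,r+\sigma. \tag{2}$$
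Good columns also satisfy $|\theta_i-x_i|\le r/16$.

**Step 4.** By (2) and Lemma A.1(b), the estimate of $|\theta_i-x_i|^2$ has error at most
$$Cr^2\sqrt{(\mu+\sigma^4/r^4)/b}\le r^2/256 .$$
Hence every good column survives, and every survivor has $|\theta_i-x_i|\le r/8$.

**The new cells.** Suppose that $i$ is assigned to the center $x_j$. Then $|\theta_i-x_j|\le r/2$ and $|\theta_i-\theta_j|\le5r/8$. By (2),
$$\|\theta_i-x_j\|_*\le\|\theta_i-\theta_j\|_*+\|\theta_j-x_j\|_*\le4\sqrt\mu\,r+2\sigma .$$
This is (1) at radius $r/2$. The columns whose estimates were chosen as centers are more than $r/8$ apart. So there are at most $\mathcal N(\mathcal T,r/16)\le K$ new cells.

**Conclusion.** After $\ell$ rounds the radius is at most $\varepsilon$. At most $\ell(\eta'n+KN_0)$ columns have been dropped. We have $C^t\le(\lambda\ell/\eta)^{O(1)}$ and $\nu^2\lesssim(\mu+\sigma^2/\varepsilon^2)L\ell/m$, so the bound on $n$ makes this number at most $\eta n$.

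That bound also gives $\ell\le n$. We have used $O(n^3D)$ high-probability events, so the total failure probability is at most $\delta$. Since $2^t\le n$, the running time is polynomial. ∎

## Appendix D. Proof of Theorem 5.1

We use Theorem 1 of [3] in the following form. Let a $D\times N$ matrix with $N\ge D$ have rank $d$, row leverage scores at most $\kappa d/D$, and column leverage scores at most $\kappa d/N$. Reveal each entry independently with probability $\pi\ge C\kappa d\log^2(2N)/D$. Then the matrix is the unique completion of least nuclear norm, except with probability $CN^{-c}$.

**Setup.** Put
$$\rho=\Delta/8,\qquad\varepsilon=\rho/(8d),\qquad\eta=\varepsilon^{d+2}/(8k).$$
Assumption B holds with $\mu=\mu_0d$ and $\sigma=0$, and we may take $\lambda=K=k(C/\varepsilon)^d$. Apply Theorem 3.1 with half of the measurements.

From the other half, take three independent $\mathrm{Poisson}(m/12)$ numbers of measurements per column. W.h.p. this stays within budget. It gives independent sets $\Omega_1,\Omega_2,\Omega_3$, each containing every entry independently with probability
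$$\pi=1-e^{-m/(12D)}\ge m/(24D).$$

The *neighborhood* of a center $x$ consists of the assigned columns whose centers are within $\rho+3\varepsilon$ of $x$. Complete every neighborhood with at least $2kD$ columns by nuclear-norm minimization on $\Omega_1$. Accept the column space of the result if it has dimension at most $d$ and the result agrees with $\Omega_2$.

**Every $S_p$ is accepted.** Let $o$ be one half of the unit vector in Assumption C(2). Let $n_p\ge n/(2k)$ be the number of columns from $S_p$. A uniform point of a $d$-dimensional ball of radius $\rho$ has covariance $\rho^2I/(d+2)$. By the scalar and matrix Chernoff bounds, w.h.p. the columns from $S_p$ satisfy the following.

- At least $n_p\varepsilon^d/2$ are within $\varepsilon$ of $o$.
- At least $n_p\rho^d/2$ are within $\rho$ of $o$, and these satisfy $\sum\theta_i\theta_i^\top\succeq\frac{n_p\rho^{d+2}}{2(d+2)}I$ on $S_p$.
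- At most $6n_p\rho^d$ are within $\rho(1+1/d)$ of $o$.

At most $\eta n\le n_p\varepsilon^{d+2}/4$ columns are unassigned, so some center $x$ is within $2\varepsilon$ of $o$. Its neighborhood contains every assigned column within $\rho$ of $o$. It lies within $\rho+6\varepsilon\le\rho(1+1/d)<\Delta/2$ of $o$, so it contains only columns from $S_p$.

The size $N$ of this neighborhood therefore lies between $n_p\rho^d/4$ and $6n_p\rho^d$. In particular, $N\ge2kD$. Its matrix $\sum\theta_i\theta_i^\top$ is at least $\frac{n_p\rho^{d+2}}{4(d+2)}I$ on $S_p$. So its column leverage scores are $O(d/(\Delta^2N))$, while its row leverage scores are at most $\mu_0d/D$.

By [3], it is completed exactly and $S_p$ is accepted. The bound on $n$ makes the sum of the $k$ failure probabilities less than $0.001$.

**No other space is accepted.** A row with more than $10L/\pi$ incorrect entries is detected by $\Omega_2$ w.h.p. Since $10(d+1)L/\pi\le D$, on any set of $d+1$ rows an accepted completion is correct in all but $D$ columns.

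Let $S$ be its column space. Some $S_p$ contributes at least $2D$ columns to the neighborhood, and almost surely any $d$ of these span $S_p$. Choose a set $J$ of $d$ rows on which $S_p$ restricts injectively. For each $j\notin J$, the restriction of $S$ to $J\cup\{j\}$ contains that of $S_p$. As $\dim S\le d$, the two restrictions are equal. Hence in both spaces coordinate $j$ is the same linear function of the coordinates in $J$. So $S=S_p$.

**Completing all columns.** Fix a column $\theta_i\in S_p$. By Assumption C(1) and the matrix Chernoff bound, w.h.p. restriction to its rows in $\Omega_3$ is injective on $S_p+S_q$ for every $q$. So $\theta_i$ is the only vector of $\bigcup_qS_q$ that agrees with those entries. It is found by solving $k$ linear systems. A union bound completes the proof. ∎

## Appendix E. Proof of Theorem 6.1

### E.1 Upper bound

Assumptions A and B hold in both models with $\mu=3$ and $\sigma=2\sigma_0$. Let $\mathcal C$ be the unit ball in (G), and the cube $[-D^{-1/2},D^{-1/2}]^D$ in (E). In both cases,
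$$\|x-x'\|_*\le\sqrt3\,|x-x'|+\sigma\qquad\text{for }x,x'\in\mathcal C .$$

The preimage of a ball of radius $r$ under a patch map has diameter at most $2Ar$. Hence at accuracy $r$ we may take $\lambda\lesssim1$ and $K\lesssim r^{-d}$. By Taylor's theorem on each patch, the columns in a ball of radius $r$ are within $\zeta=Cr^\beta$ of a subspace of dimension at most a constant $R$.

**Lemma E.1.** *Suppose that $N\le n$ columns are within $\zeta$ of an $R$-dimensional subspace, and have estimates $x_i\in\mathcal C$ with $|\theta_i-x_i|\le e$. Take one view of each column about its $x_i$, with $L\le b\le D$. Compute the best rank-$R$ approximation of the matrix of views, and project its columns on $\mathcal C$. W.h.p. the resulting estimates satisfy*
$$\sum_i|x_i'-\theta_i|^2\lesssim N\zeta^2+\frac{e^2+\sigma^2}b\,(N+DL^2).$$

*Proof.* Let $w_i$ be the error of the $i$-th view, and put $\omega^2=(e^2+\sigma^2)/b$. By Lemma A.1, $\mathbb E\,w_iw_i^\top\preceq C\omega^2I$.

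W.h.p. the design matrix of a batch has squared operator norm $O(DL)$. In (G) this is the usual Gaussian bound. In (E) it holds because no row is sampled more than $O(L)$ times. W.h.p. the vector of residuals has squared norm $O(b(e^2+\sigma^2))$. Since also $e^2\le\omega^2D$, we get $|w_i|^2\lesssim\omega^2DL$.

Apply Bernstein's inequality to the matrices $w_iw_i^\top$, truncated at this level and centered. The matrix $W$ with columns $w_i$ then satisfies $\|W\|^2\lesssim\omega^2(N+DL^2)$.

Write the matrix of views as $\Theta_R+E+W$, with $\operatorname{rank}\Theta_R\le R$ and $\|E\|_F^2\le N\zeta^2$. Let $\Theta_R+H$ be its best rank-$R$ approximation. Optimality gives $\|H\|_F^2\le2\langle H,E+W\rangle$. Since $H$ has rank at most $2R$,
$$\|H\|_F\le2\|E\|_F+2\sqrt{2R}\,\|W\| .$$
The estimation error is $H-E$, and projection on $\mathcal C$ does not increase it. ∎

Let $h$ be the smallest integer power of $2$ with
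$$h^{2\beta}\ge\frac{L^6\sigma_0^2}m+\Big(\frac{\sigma_0^2D}{nm}\Big)^{\frac{2\beta}{2\beta+d}}+\Big(\frac D{nm}\Big)^{2\beta/d}.$$
If $h>1/2$, the zero estimator suffices. Otherwise $n^{-1/d}\le h\le1/2$. Divide the measurements of each column into $O(L^3)$ portions of size $b\asymp m/L^3$. We keep a pool of unfinished columns, which initially contains all of them.

**One pass at scale $r\in[h,1/2]$.** Suppose that the pool has size
$$n'\ge n_*(r):=L^Cr^{-d}(1+\sigma^2/r^2)\,D/m .$$
Apply Theorem 3.1 to the pool with one portion, $\varepsilon=r$ and $\eta=1/4$. Its condition on the measurements holds because $\beta\ge2$ and $\sigma_0\le1$ give
$$\sigma^4/r^4\lesssim\sigma_0^2/h^{2\beta}\le m/L^6 .$$
We obtain $O(r^{-d})$ cells, each within $\zeta=Cr^\beta$ of an $R$-dimensional subspace.

In each cell, start from $x_i=0$ and $e=1$. Put $e_*=C_1\sqrt L(\zeta+\sigma)$, where $C_1$ is a large constant. While $e>e_*$, repeat the following with new portions.

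1. If the cell has fewer than $C_1^2L^3D/b$ columns, return them to the pool and stop.
2. Update the estimates by Lemma E.1. Their mean squared error is $O(e^2/(C_1^2L))$. So all but an $O(1/(C_1^2L))$ fraction have error at most $e/4$.
3. Estimate each squared error $|u|^2$ by Lemma A.1(b), splitting one portion into $CL$ batches. Since $\sigma\le e$, the estimate is within $(|u|^2+e^2)/100$ of the truth. Return to the pool each column whose estimate exceeds $e^2/8$.
4. The previous step keeps all errors of at most $e/4$, and only errors of at most $e/2$. Replace $e$ by $e/2$.

There are $O(L)$ repetitions. When $e\le e_*$, apply Lemma E.1 once more and declare the remaining columns finished.

For large $C_1$, at most
$$n'/4+n'/8+O(r^{-d}L^3D/b)\le n'/2$$
columns stay in the pool. By Lemma E.1, the finished columns have total squared error at most
$$L^C\Big[n'\Big(r^{2\beta}+\frac{\sigma^2}m\Big)+r^{-d}(r^{2\beta}+\sigma^2)\frac Dm\Big]. \tag{3}$$

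**Combining the scales.** For $r=h,2h,\dots,1/2$ in turn, run passes until the pool is smaller than $n_*(r)$. There are $O(L)$ scales and $O(L)$ passes per scale, so the portions suffice. Estimate the at most $L^CD/m$ remaining columns by $0$.

At scale $h$, use $n'\le n$ in (3). At a scale $r>h$ we also have $n'\le n_*(r/2)$, so
$$n'r^{2\beta}\le L^C(r^{2\beta-d}+\sigma^2r^{-d})\,D/m .$$
Summing (3) and dividing by $n$ bounds the error by
$$L^C\Big[h^{2\beta}+\frac{\sigma^2}m+\frac D{nm}\big(1+h^{2\beta-d}+\sigma^2h^{-d}\big)\Big]\le L^{C'}\mathcal R .$$
All the events used hold together with probability $1-O(1/n)$. The loss never exceeds $4$, and $\mathcal R\ge D/(nm)\ge1/n$. So the bound also holds in expectation.

### E.2 Lower bound

We use Assouad's lemma [14, Section 2.7] in the following form. Let hypotheses be indexed by $\{\pm1\}^q$, with squared distance $s^2$ times the Hamming distance. If neighboring hypotheses have Kullback–Leibler divergence at most $1/2$, then the minimax squared error is at least $cqs^2$. In both models, the divergence between two matrices is $m\sum_i|\theta_i-\theta_i'|^2/(2\sigma_0^2)$.

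Embed $u\in[0,1]^d$ by repeating each $u_j/\sqrt D$ in $\lfloor D/(2d)\rfloor$ coordinates, and call this map $\iota$. It leaves $D'\ge D/2$ coordinates free.

For an integer $1/h$, split $[0,1]^d$ into cubes $Q$ of side $h$. Let $\psi_Q$ be rescaled copies of one smooth bump with values in $[0,1]$, supported inside $Q$ and equal to $1$ at its center. For vectors $v_Q\in\mathbb R^{D'}$ with $|v_Q|\le1$, the map
$$f(u)=\Big(\iota(u),\ c\,h^\beta\sum_Q\psi_Q(u)\,v_Q\Big)$$
defines a patch. All the choices below keep the columns in $\mathcal C$. The first two terms of $\mathcal R$ vanish when $\sigma_0=0$, so for them we assume $\sigma_0>0$.

**First term.** Take $v_Q=0$, and place each column at either $u=0$ or $u=(\sigma_0/\sqrt m)e_1$. Neighboring hypotheses have divergence at most $1/2$. Assouad's lemma gives risk at least $c\sigma_0^2/m$.

For the other terms, place $N$ columns at the center of each cube, where $Nh^{-d}\le n$. Place the remaining columns at $u=0$.

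**Second term.** Take $1/h=\lfloor(nm/(\sigma_0^2D))^{1/(2\beta+d)}\rfloor$ and $N=\lfloor nh^d\rfloor$, and let $v_Q\in\{\pm D^{-1/2}\}^{D'}$. Flipping one sign gives divergence
$$\frac{2c^2Nmh^{2\beta}}{\sigma_0^2D}\lesssim c^2 ,$$
which is at most $1/2$ for small $c$. If $N\ge1$, Assouad's lemma gives risk of order at least $Nh^{2\beta-d}/n\asymp h^{2\beta}$. This is the second term.

In (E) we always have $N\ge1$, because $m\le D$. If $N=0$ in (G), then $h^{2\beta}<n^{-2\beta/d}$, and the third term dominates the second.

**Third term.** This is needed only in (G). Take $N=\lfloor D/(4m)\rfloor\ge1$. Draw the $v_Q$ independently and uniformly from the sphere of radius $1/2$.

Only $Nm\le D'/2$ measurements involve a given $v_Q$. Consider the component of $v_Q$ orthogonal to the free coordinates of those measurement vectors. Its expected squared norm is at least $1/8$. Changing its sign preserves both the prior and the data, so its posterior mean is zero.

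The Bayes risk is therefore of order at least $Nh^{2\beta-d}/n$. The choice $h=1$ gives $D/(nm)$. The choice $1/h=\lfloor(n/N)^{1/d}\rfloor$ gives $(D/nm)^{2\beta/d}$.

The minimax risk is at least the largest of these bounds, hence at least $c\mathcal R$. ∎
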